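\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A short proof of the elimination theorem for flexible systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a flexible system of linear inclusions every entry carries its own error term, a convex group of nonstandard real numbers. Tran and van den Berg reduced such systems to a row-echelon form with increasing error terms, and derived a consistency test, a formula for the solution and several invariants. We give a short, self-contained proof of their theorem under their assumptions: the size is standard, no error term on the right is the whole line, and the associated real matrix is non-zero. The reduction rests on a single quantity, the width of the system, which cannot decrease from one pivot to the next. No structure theory of neutrices is needed.
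\end{abstract}

\section{Introduction}

We consider linear systems $\A x\subseteq\B$ whose entries are known only up to an order of magnitude. Each entry is an \emph{external number}, that is, a real number plus a convex subgroup of the nonstandard reals, called a \emph{neutrix}. These \emph{flexible systems} go back to Justino and van den Berg \cite{Jus}. Non-singular systems were treated under various hypotheses by Cramer's rule \cite{Jus}, by a parameter method \cite{Par} and by Gauss--Jordan elimination \cite{TJB}.

The general case is the Main Theorem of Tran and van den Berg \cite{TB}. It concerns systems of standard size in which no neutrix of the right-hand side equals $\R$. Such a system is equivalent to an \emph{integrated system} with real coefficients. If the matrix of the latter is non-zero, Gaussian elimination leads to a row-echelon form in which the neutrices of the non-zero rows increase downwards. This form decides consistency and gives the solution as the sum of a point, a module and a linear space. The rank, the linear space and the dimension of the module do not depend on the real numbers chosen to represent the coefficients.

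The purpose of this article is to simplify the proof. The only earlier proof we know is that of \cite{TB}, which passes through sixteen preparatory statements. We need two, owing to the following observations.
\begin{enumerate}
\item A real system has a \emph{width}, the smallest quotient of a right-hand neutrix by a non-zero coefficient in its row. Pivoting where the width is attained preserves the solution and does not decrease the width. So the neutrices come out in increasing order. There is no need to renormalize all rows at each step, or to track the size of the intermediate coefficients.
\item The solution is the inverse image of a box under a linear map, and this map is injective on the span of every modular part. This gives the linear part and the dimension of all modular parts directly. In \cite{TB} one shows that modular parts are bounded, using van den Berg's theorem that a neutrix attains its length \cite[Theorem 5.2]{Berg}, and identifies the linear part by Gram--Schmidt orthogonalization. Neither step occurs here.
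\item The kernel of the integrated matrix is the set of $x$ with $\A x=0$. So its rank is independent of representatives, and one does not have to compare two eliminations.
\end{enumerate}

We keep two things from earlier work. The integrated system and its equivalence with the original one are due to Tran and van den Berg \cite{Par,TB}, and our pivots are those of \cite{TB}, described in a way that does not depend on the scaling of the rows. The rule is a relative of complete pivoting \cite{Wil}. Our first observation adapts the familiar argument for the Smith form over a valuation ring, where one pivots on an entry of least valuation; see \cite{Car} for the $p$-adic case, and \cite{BF} for linear equations with valuation constraints. The width is a counterpart, for systems, of the notions of thickness and length of neutrices in \cite{Berg}. Decompositions of arbitrary neutrices, and of modules in a spherically complete valued field, are given in \cite{Berg} and \cite[Theorem 3.6]{CM}. None of these results is used in our proof.

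Numbered references to \cite{TB}, and all comparisons, concern the preprint of February 2023; we have not examined the proofs in the journal version.

Section \ref{secprel} collects the definitions. Section \ref{secmain} states the Main Theorem, explains that its exactness clause concerns the non-zero rows, and works out an example. Section \ref{secstrat} contains the two preparatory statements, and Section \ref{secproof} deduces the theorem from them.

\section{Preliminaries}\label{secprel}

\subsection{Scalar neutrices and external numbers}

As in \cite{TB}, the setting is the nonstandard set theory $HST$ \cite{KR}. All matrices have standard size, all sums have a standard number of terms, and induction means External induction over the standard natural numbers. Operations on sets are taken pointwise.

\begin{definition}
A \emph{scalar neutrix} is a convex subgroup of $(\R,+)$. An \emph{external number} is a set $a+A$ with $a\in\R$ and $A$ a scalar neutrix. It is \emph{neutricial} if it contains $0$, that is, if it equals $A$. For scalar neutrices $A,B$ we put $B:A=\{t\in\R\mid tA\subseteq B\}$.
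\end{definition}

Examples of neutrices are $\{0\}$, $\R$, the infinitesimals $\oslash$ and the limited numbers $\pounds$; see \cite{DB} for background. A neutrix containing $a$ contains every $a'$ with $|a'|\le|a|$. The following rules are immediate from this and the group property.
\begin{itemize}
\item[(N1)] Of two scalar neutrices one contains the other, and their sum is the larger one.
\item[(N2)] The sets $tA$ and $B:A$ are neutrices, and $sA\subseteq tA$ if $|s|\le|t|$.
\item[(N3)] $a+A\subseteq b+B$ if and only if $a\in b+B$ and $A\subseteq B$.
\end{itemize}

\subsection{Neutrices in higher dimension}

\begin{definition}
A \emph{neutrix} in $\R^n$ is a convex subgroup $N$. Its \emph{dimension} is the largest number of linearly independent vectors in $N$, which is the dimension of its linear span. Its \emph{linear part} $N_{(L)}$ is the union of the linear subspaces contained in $N$. A \emph{modular part} is a neutrix $M$ with $N=N_{(L)}\oplus M$.

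A set $\xi=x+N$ has \emph{neutrix part} $\xi-\xi=N$. By its linear part and its modular parts we mean those of $N$.
\end{definition}

By convexity and symmetry, $tv\in N$ whenever $v\in N$ and $|t|\le1$.

\subsection{Flexible systems}

\begin{definition}
Let $\A=(a_{ij}+A_{ij})$ be an $m\times n$ matrix and $\B=(b_i+B_i)$ a column of $m$ external numbers. The \emph{flexible system} $\A x\subseteq\B$ consists of the inclusions
\[
\sum_{j=1}^n(a_{ij}+A_{ij})x_j\subseteq b_i+B_i\qquad(1\le i\le m).
\]
Its \emph{solution} is the set $\xi$ of all $x\in\R^n$ satisfying them. The system is \emph{consistent} if $\xi\ne\emptyset$, and $\xi$ is \emph{exact} if $\A\xi=\B$. The real matrix $P=(a_{ij})$ is a \emph{representative matrix} of $\A$.
\end{definition}

We identify a column of external numbers with the Cartesian product of its components. If the coefficients are real we speak of a \emph{real system} and write $\in$ for $\subseteq$. Two systems are \emph{equivalent} if they have the same solution. They are \emph{$H$-equivalent}, for a permutation matrix $H$, if $x$ satisfies the first exactly when $y=Hx$ satisfies the second.

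\begin{definition}
Put $F_j=\bigcap_{i=1}^m(B_i:A_{ij})$, and let $j_1<\dots<j_k$ be the indices with $F_j\ne\R$. The \emph{constraint matrix} $K$ is given by $Kx=(x_{j_1},\dots,x_{j_k})^T$, and the \emph{constraint} is $\F^{(c)}=(F_{j_1},\dots,F_{j_k})^T$. The \emph{integrated system} associated by $P$ is the real system
\begin{equation}\label{int}
\begin{pmatrix}P\\K\end{pmatrix}x\in\begin{pmatrix}\B\\\F^{(c)}\end{pmatrix}.
\end{equation}
\end{definition}

The \emph{Gaussian operations} on a real system are: interchanging two rows, interchanging two columns together with their variables, multiplying a row by a non-zero real number, and adding a real multiple of one row to another. They all preserve the rank. The first three also preserve the solution, up to the order of the variables, but the last one may enlarge it.

\begin{definition}
A real system $Qy\in\C$, with $Q=(q_{ij})$ of rank $r\ge1$ and right-hand sides $\gamma_i=c_i+C_i$, is in \emph{increasing row-echelon form} if
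\begin{itemize}
\item $q_{ii}=1$ for $i\le r$, and $q_{ij}=0$ whenever $j<i$ or $i>r$;
\item $|q_{ij}|\le1$ for all $i,j$;
\item $C_1\subseteq\dots\subseteq C_r$.
\end{itemize}
It is \emph{associated to $\A x\subseteq\B$ by $P$} if it arises from \eqref{int} by Gaussian operations and is $H$-equivalent to \eqref{int}, where $y=Hx$ records the column interchanges.
\end{definition}

\begin{notation}
We write $Q^{rn}$ for the first $r$ rows of $Q$, $Q^{(r)}$ for its upper left $r\times r$ block, and $q_j^r$ for the $j$th column of $Q^{rn}$. Similarly $\C^r=(\gamma_1,\dots,\gamma_r)^T$ and $c^r=(c_1,\dots,c_r)^T$. The unit vectors of $\R^s$ are $e^s_1,\dots,e^s_s$.
\end{notation}

\section{Main Theorem, solution set}\label{secmain}

The following is Theorem 3.2 of \cite{TB}. The hypothesis $B_i\ne\R$ is the standing assumption of Remark 3.1 there.

\begin{theorem}[Main Theorem]\label{main}
Let $\A x\subseteq\B$ be a flexible system of standard size $m\times n$, with $B_i\ne\R$ for all $i$ and with solution $\xi$. Let $P$ be a representative matrix of $\A$, and suppose that the matrix of \eqref{int} has rank $r\ge1$.
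\begin{enumerate}
\item\label{p1} There is a system $Qy\in\C$ in increasing row-echelon form associated to $\A x\subseteq\B$ by $P$. Any such system is $H$-equivalent to $\A x\subseteq\B$, and its $(m+k)\times n$ matrix $Q$ has rank $r$.
\item\label{p2} Any such system is consistent if and only if $\gamma_{r+1},\dots,\gamma_{m+k}$ are neutricial. Consistency is assumed in Parts \ref{p3}--\ref{p5}.
\item\label{p3} The matrix $(Q^{(r)})^{-1}$ is upper triangular, and the solution of $Qy\in\C$ is
\begin{equation}\label{sol}
\zeta=\begin{pmatrix}(Q^{(r)})^{-1}c^r\\0\end{pmatrix}+W+V,
\end{equation}
where
\[
W=\sum_{i=1}^rC_i\begin{pmatrix}(Q^{(r)})^{-1}e^r_i\\0\end{pmatrix},\qquad
V=\sum_{j=r+1}^n\R\begin{pmatrix}-(Q^{(r)})^{-1}q^r_j\\e^{n-r}_{j-r}\end{pmatrix}.
\]
It is exact on the non-zero rows, that is, $Q^{rn}\zeta=\C^r$. Moreover $\xi=H^{-1}\zeta$.
\item\label{p4} The linear part of $\zeta$ is $V$, and $\dim V=n-r$.
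\item\label{p5} The neutrix $W$ is a modular part of $\zeta$. Every modular part of $\zeta$ has dimension $\#\{i\le r\mid C_i\ne\{0\}\}$.
\item\label{p6} The rank $r$ is the same for all representative matrices $P$. In the consistent case, so are the neutrix part of $\xi$, its linear part and the dimension of its modular parts.
\end{enumerate}
\end{theorem}

\begin{remark}
The statement in \cite{TB} calls $\zeta$ exact without mentioning the zero rows, but these are discarded before exactness is proved (Proposition 5.5 and Theorem 5.8 there). They have to be. The system $x\in\oslash$, $x\in\pounds$ has rank $1$, so the second row of $Q$ is zero, while no Gaussian operation turns a non-zero neutrix into $\{0\}$. Hence $Q\zeta\ne\C$. If the trivial rows $0\in C_i$, $i>r$, are rewritten as $0\in\{0\}$, then Part \ref{p3} gives exactness for the whole system.
\end{remark}

The proof yields the following rule. In the rows not yet used, divide the right-hand neutrix by each non-zero coefficient. Take as pivot a coefficient with the smallest quotient, chosen of largest absolute value in its row.

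\begin{example}
Let $\eps>0$ be infinitesimal, and consider
\[
\left\{\begin{array}{rcl}
\eps x_1+\eps x_2+\eps x_3&\subseteq&\eps\pounds\\
(1+\eps\oslash)x_1+2x_2+2x_3&\subseteq&2+\oslash.
\end{array}\right.
\]
The only constraint is $x_1\in\oslash:\eps\oslash=\pounds/\eps$. The three rows of the integrated system have quotients $\pounds$, $\oslash$ and $\pounds/\eps$, so we pivot on the coefficient of $x_2$ in the second row. With $y=(x_2,x_1,x_3)^T$ the two elimination steps give
\[
\left(\begin{array}{ccc|c}
1&1/2&1&1+\oslash\\0&\eps/2&0&\eps\pounds\\0&1&0&\pounds/\eps
\end{array}\right)
\longrightarrow
\left(\begin{array}{ccc|c}
1&1/2&1&1+\oslash\\0&1&0&\pounds\\0&0&0&\pounds/\eps
\end{array}\right).
\]
The system is consistent, and in the original variables \eqref{sol} reads
\[
\xi=\begin{pmatrix}0\\1\\0\end{pmatrix}
+\oslash\begin{pmatrix}0\\1\\0\end{pmatrix}
+\pounds\begin{pmatrix}1\\-1/2\\0\end{pmatrix}
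+\R\begin{pmatrix}0\\-1\\1\end{pmatrix}.
\]
\end{example}

\section{Solution strategy}\label{secstrat}

\subsection{The integrated system and its kernel}

The first assertion below is Theorem 5.1 of \cite{TB}; we include the argument.

\begin{proposition}\label{propint}
The system $\A x\subseteq\B$ is equivalent to \eqref{int}. If $B_i\ne\R$ for all $i$, then
\begin{equation}\label{ker}
\ker\begin{pmatrix}P\\K\end{pmatrix}=\{x\in\R^n\mid\A x=\{0\}\}.
\end{equation}
\end{proposition}

\begin{proof}
Row $i$ of $\A x$ is $(Px)_i+\sum_jA_{ij}x_j$. By (N1) and (N3), $\A x\subseteq\B$ means that $Px\in\B$ and $A_{ij}x_j\subseteq B_i$ for all $i,j$. The last condition says that $x_j\in F_j$ for all $j$, that is, $Kx\in\F^{(c)}$.

Likewise $\A x=\{0\}$ means that $Px=0$ and that $x_j=0$ whenever some $A_{ij}$ is non-zero. Since $\R A_{ij}=\R\not\subseteq B_i$ for non-zero $A_{ij}$, these $j$ are precisely the indices with $F_j\ne\R$. So the last condition says that $Kx=0$.
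\end{proof}

\subsection{Width and increasing row-echelon form}

\begin{definition}
The \emph{width} of a real system $Gx\in\D$, with $G=(g_{ij})$ and right-hand sides $d_i+D_i$, is
\[
T=\{t\in\R\mid g_{ij}t\in D_i\text{ for all }i,j\}.
\]
\end{definition}

Thus $T$ consists of the amounts by which any one variable can be moved without affecting any row.

\begin{theorem}\label{thelim}
Let $Gx\in\D$ be a real system of width $T$, with $G\ne0$. Gaussian operations transform it into an $H$-equivalent system in increasing row-echelon form with $C_1=T$.
\end{theorem}

\begin{proof}
We use induction on the number of rows. The width is the intersection of the neutrices $D_i/g_{ij}$ with $g_{ij}\ne0$, so by (N1) it equals one of them. By (N2) we may take this $g_{ij}$ of largest absolute value in its row. Move it to position $(1,1)$ and divide the first row by it. This does not change $T$, so we may assume that
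\[
g_{11}=1,\qquad |g_{1j}|\le1\ \text{ for all }j,\qquad D_1=T.
\]

For each $i>1$ subtract $g_{i1}$ times the first row from row $i$. As $g_{i1}T\subseteq D_i$, the new right-hand side is $d_i-g_{i1}d_1+D_i$. If $x$ satisfies the first row, then $(Gx)_1-d_1\in T$, so the residual $(Gx)_i-d_i$ changes by an element of $g_{i1}T\subseteq D_i$. Hence the new system is equivalent to the old one. Since $|g_{1j}|\le1$, its coefficients satisfy
\[
(g_{ij}-g_{i1}g_{1j})\,T\subseteq g_{ij}T+g_{i1}T\subseteq D_i .
\]
So the rows after the first form a system in $x_2,\dots,x_n$ whose width contains $T$.

If the matrix of this smaller system is zero or empty, we are done. Otherwise the induction hypothesis brings it into increasing row-echelon form, with neutrices $C_2\subseteq\dots\subseteq C_r$ such that $C_2\supseteq T=C_1$. The column interchanges involved only reorder $g_{12},\dots,g_{1n}$, so the whole system has the required form.
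\end{proof}

\section{Proof of the Main Theorem}\label{secproof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part \ref{p1}.} Apply Proposition \ref{propint} and Theorem \ref{thelim}, and recall that Gaussian operations preserve the rank. Note also that no $C_i$ equals $\R$. Indeed, this holds for the neutrices of \eqref{int}, and by (N1) it persists when they are multiplied by real numbers and added.

\smallskip
\emph{Parts \ref{p2} and \ref{p3}.} Write $Q^{rn}=(Q^{(r)}\ \ S)$ and complete it to the $n\times n$ matrix
\[
U=\begin{pmatrix}Q^{(r)}&S\\0&I\end{pmatrix},\qquad\text{with}\qquad
U^{-1}=\begin{pmatrix}(Q^{(r)})^{-1}&-(Q^{(r)})^{-1}S\\0&I\end{pmatrix}.
\]
The inverse exists and is upper triangular, because $U$ is upper triangular with unit diagonal. Now $Qy\in\C$ says that $0\in\gamma_i$ for $i>r$ and that $Uy\in\C^r\times\R^{n-r}$. As $U$ is invertible, this proves Part \ref{p2}, and in the consistent case
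\begin{equation}\label{box}
U\zeta=\gamma_1\times\dots\times\gamma_r\times\R^{n-r}.
\end{equation}
The first $r$ coordinates of \eqref{box} give $Q^{rn}\zeta=\C^r$, and multiplying \eqref{box} by $U^{-1}$ gives \eqref{sol}. The identity $\xi=H^{-1}\zeta$ restates the $H$-equivalence.

\smallskip
\emph{Part \ref{p4}.} By \eqref{box} the neutrix part of $\zeta$ is
\[
N=U^{-1}(C_1\times\dots\times C_r\times\R^{n-r})=W\oplus V.
\]
The map $Q^{rn}$ sends $N$ onto $C_1\times\dots\times C_r$, and its kernel is $V$, of dimension $n-r$. If a line $\R v$ lies in $N$, then $\R(Qv)_i\subseteq C_i\ne\R$ for $i\le r$, so $Q^{rn}v=0$. Hence $V$ is the linear part.

\smallskip
\emph{Part \ref{p5}.} The set $W$ is a linear image of $C_1\times\dots\times C_r$, hence a neutrix, and so it is a modular part. Let $M$ be any modular part. Since $N=V\oplus M$, the map $Q^{rn}$ sends $M$ bijectively onto $C_1\times\dots\times C_r$. Every vector in the span of $M$ is a multiple of an element of $M$, as one sees by scaling its coefficients into $[-1,1]$. So $Q^{rn}$ is injective on this span as well, and
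\[
\dim M=\dim(C_1\times\dots\times C_r)=\#\{i\le r\mid C_i\ne\{0\}\}.
\]

\smallskip
\emph{Part \ref{p6}.} The right-hand side of \eqref{ker} does not involve $P$, so $r$ does not depend on $P$. The set $\xi$ is defined without $P$, and therefore so are its neutrix part, its linear part and its modular parts. The matrix $H$ carries these modular parts to those of $\zeta$, so by Part \ref{p5} they all have the same dimension.
\end{proof}

\begin{remark}
The proof uses only the axioms of an ordered field and induction on the number of rows. Theorem \ref{main} therefore holds for finite systems over any ordered field, with convex subgroups in the role of neutrices.
\end{remark}

\end{document}
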